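# The Limits of ε-Accurate Predictions for Online Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Panigrahi, Subercaseaux and Sun gave a $2/\varepsilon$-competitive algorithm for online set cover when each element comes with a suggested set that, conditioned on the past, belongs to the optimum with probability at least $\varepsilon$. We ask how far this ratio can be lowered and how far the hypothesis can be relaxed. We assume that the predictor does not observe the algorithm's random choices, and that the algorithm knows $\varepsilon$ and the instance size.

First, with $m$ sets and $n\le m$ elements, the optimal ratio is
$$\Theta\Big(\log m\cdot\log\Big(1+\frac{\min\{n,1/\varepsilon\}}{\log m}\Big)\Big).$$

Second, the conditioning on the past cannot be dropped. Suppose that independent coins still decide which suggestions must be right, but the others are chosen after all the coins are tossed. If the number of sets is unrestricted, then no ratio depending on $\varepsilon$ alone is possible for any $\varepsilon<1$. For fixed $\gamma>0$ and $1/n\le\varepsilon\le 1/2-\gamma$, the optimal ratio becomes $\Theta(1/\varepsilon+\log^2 n)$. All our lower bounds hold for unit costs and for randomized algorithms with unlimited computation.

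## 1 Introduction

A predictor that is usually wrong can still be of great value to an online algorithm. Gupta, Panigrahi, Subercaseaux and Sun [10] made this precise through *ε-accurate predictions*, which are right with probability $\varepsilon$ and carry no guarantee otherwise. For online set cover, their algorithm SET-HEDGE is $2/\varepsilon$-competitive however large the instance is. They also proved an $\Omega(1/\varepsilon)$ lower bound, which may appear to close the subject. We ask: *is the ratio $1/\varepsilon$ needed on instances of moderate size, and may the wrong predictions really be arbitrary?*

**Accuracy vs instance size.** The lower bound in [10] uses $2^{1/\varepsilon}$ sets. On smaller instances, the guarantee in [10] is the better of $O(1/\varepsilon)$ and the prediction-free ratio $O(\log m\log n)$. If this were optimal, predictions of accuracy below $1/(\log m\log n)$ would be worthless.

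**Causal vs anticipating noise.** Imagine one coin of bias $\varepsilon$ per element. On heads the suggestion is correct, and on tails an adversary supplies it. The analysis of SET-HEDGE assumes that each suggestion is correct with probability $\varepsilon$ *given the history*. This holds if the adversary sees only past coins, in which case we call the noise *causal*. The informal description "independently correct with probability $\varepsilon$, and otherwise arbitrary" also fits an adversary who sees all the coins first, as when a batch of predictions is produced in advance and its unreliable entries are then tampered with. We call such noise *anticipating*.

### 1.1 Our contributions

For causal noise, we determine the optimal ratio up to constants for all $n\le m$ and all $\varepsilon$ (Theorem 2.1). It grows linearly in $1/\varepsilon$ until $1/\varepsilon\approx\log m$, then logarithmically until $1/\varepsilon\approx n$. For example, when $m=n$ and $\varepsilon=1/\log^2 n$, the previous guarantee is $O(\log^2n)$ and the truth is $\Theta(\log n\log\log n)$. Our algorithm handles arbitrary costs and runs in polynomial time. Unlike SET-HEDGE, it needs to know the parameters, and it needs a predictor that does not react to its purchases.

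Our main construction concerns anticipating noise. For every integer $r\ge1$ and every fixed $\varepsilon<r/(r+1)$, we prove a lower bound of $\Omega((\log n)^{1/r})$ (Theorem 3.2). So even at 99% accuracy, with fully independent coins, no algorithm has a constant ratio. For $1/n\le\varepsilon\le1/2-\gamma$ with $\gamma>0$ fixed, we obtain the tight bound $\Theta(1/\varepsilon+\log^2n)$ (Theorem 3.1). These instances have $2^{O(n\log n)}$ sets.

Both lower bounds come from one reduction. It turns a hard prediction-free instance into an instance whose suggestions are accurate, and yet could have been generated by the algorithm itself. Since the generalized covering problems of [10] include set cover, our lower bounds apply to that class too.

**Related work.** The $O(\log m\log n)$ ratio without predictions is due to Alon et al. [1]; see also [4]. Feige and Korman [13] showed it optimal for polynomial-time algorithms under a complexity assumption. Unconditional lower bounds for randomized algorithms were recently given by Doron-Arad and Naor [7] and by Levin [14], whose bound is within doubly logarithmic factors of $\log m\log n$. We need such a bound as a tool, and prove a version without these factors in Appendix A.

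The result closest to Theorem 2.1 is by Hebbar et al. [11]. Answering a question from [9], they obtain ratio $O(\log(1/p)\log m+\log n)$ when a random $p$-fraction of the elements is available in advance. Our algorithm has no advance information, and most of its suggestions may be false. It shares with theirs the device of rounding a fractional cover at a reduced rate and repairing failures greedily. Adding weight to suggested sets inside a multiplicative update goes back to [2, 3].

Related models of randomly correct advice appear in [6, 8]. Causal noise resembles malicious noise in learning theory [12]. Hiding the truth among symmetric alternatives is familiar from list-decodable learning [5]. We know of no earlier separation between causal and anticipating noise for online covering.

### 1.2 Preliminaries

We write $\log$ for $\log_2$. An instance has at most $m$ sets, with costs $c(S)>0$, and at most $n$ elements $e_1,e_2,\dots$, where $m,n\ge2$. Element $e_t$ arrives with the names of the sets containing it and must be covered at once. Purchases are irrevocable. Fix an optimal cover $\mathsf{OPT}$. Let $g_t$ be the cost of the cheapest set containing $e_t$, so that $g_t\le c(\mathsf{OPT})$.

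**Suggestions.** The adversary first fixes the instance, $\mathsf{OPT}$, and good suggestions $y_t\in\mathsf{OPT}$ with $e_t\in y_t$. Then independent coins $B_t\in\{0,1\}$ with $\Pr[B_t=1]=\varepsilon$ are tossed. Along with $e_t$, the algorithm receives $s_t=y_t$ if $B_t=1$, and $s_t=z_t$ otherwise. Here $z_t$ is any set containing $e_t$, possibly $y_t$.

The noise is *causal* if $z_t$ is a function of $B_1,\dots,B_{t-1}$ and the adversary's private randomness. It is *anticipating* if $z_t$ may also depend on the remaining coins. In neither case does it depend on the algorithm's random choices. Causal noise satisfies the hypothesis of [10, Theorem 3.1]. That hypothesis also allows noise that reacts to the algorithm's purchases. Our lower bounds remain valid against such a stronger adversary, but we do not claim our upper bounds against it.

An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot c(\mathsf{OPT})$ on every input. Let $\rho_{\rm c}(m,n,\varepsilon)$ be the optimal ratio under causal noise. Let $\rho_{\rm a}(n,\varepsilon)$ be the optimal ratio under anticipating noise, with no bound on $m$. Algorithms know the arguments of these functions.

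**Hard distributions.** An *$(m_0,n_0,k,\rho)$-hard distribution* is a random unit-cost instance with $m_0$ fixed set names and $n_0$ elements, together with a *planted* cover $P$ of $k$ sets, on which every prediction-free online algorithm has expected cost at least $\rho k$. To *seal* a cover is to append, for each of its sets, one element lying in that set only. A sealed cover is the unique optimum.

## 2 Causal Noise

**Theorem 2.1.** *Let $\varepsilon\in(0,1]$ and $\Lambda=\ln(mn)$. Then $\rho_{\rm c}(m,n,\varepsilon)=O\big(\Lambda\log(1+\frac1{\varepsilon\Lambda})\big)$. If $n\le m$, then*
$$\rho_{\rm c}(m,n,\varepsilon)=\Theta\Big(\log m\cdot\log\Big(1+\frac{\min\{n,1/\varepsilon\}}{\log m}\Big)\Big).$$

### 2.1 SLOWSEED: An Algorithm with Logarithmic Dependence on $1/\varepsilon$

SET-HEDGE spends about $g_t$ on each suggestion it examines, and it examines about $1/\varepsilon$ of them per correct one. We spend much less on each, by giving the suggested set a small weight that grows if the set keeps appearing. Elements that arrive while the weights are still small are left to a prediction-free algorithm. There are few such elements, so that algorithm can be rounded cheaply.

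Both algorithms in this paper use the following procedure, with parameters $\beta\in(0,1]$ and $\Lambda\ge\ln n$.

> **GROW$(\beta,\Lambda)$.** Each set has a weight $x_S$, initially $0$, and an independent uniform threshold in $(0,1]$. Buy $S$ when $x_S$ reaches its threshold. Call $e_t$ *light* if, on its arrival, $x_S<1$ for all $S\ni e_t$ and $\sum_{S\ni e_t}x_S<\Lambda$. Otherwise call it *heavy*. If $e_t$ is light, multiply $x_S$ by $1+\beta g_t/c(S)$ for all $S\ni e_t$.

The calling algorithm may also *seed $S$ with value $a$*, which means adding $a/c(S)$ to $x_S$. Seeds will depend only on the instance and the suggestions, so the weights are independent of the thresholds. Let $G$ be the sum of $g_t$ over the light elements.

**Lemma 2.2.** *The expected cost of GROW is at most $\beta\Lambda\,\mathbb E[G]$ plus the expected total value of the seeds. The expected sum of $g_t$ over heavy elements that GROW leaves uncovered is at most $c(\mathsf{OPT})$.*

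*Proof.* The expected cost is at most the expected final value of $\sum_S c(S)x_S$. The multiplication at a light element raises this sum by at most $\beta\Lambda g_t$, and a seed raises it by its value. Given the weights, a heavy element is uncovered with probability at most $\prod_{S\ni e_t}(1-\min\{x_S,1\})\le e^{-\Lambda}\le1/n$. ∎

We use one known result [4]: there is a deterministic polynomial-time online algorithm that, without predictions, maintains a nondecreasing fractional cover $(f_S)$ of cost $O(\log m)\cdot c(\mathsf{OPT})$. To *round it at rate $\mu$* is to buy $S$ when $\mu f_S$ reaches a fresh uniform threshold in $(0,1]$. This has expected cost $O(\mu\log m)\cdot c(\mathsf{OPT})$, and it misses each element with probability at most $e^{-\mu}$.

Let $\Lambda=\ln(mn)$ and $\eta=\varepsilon\Lambda$. If $\eta\ge1/3$, the ratio $2/\varepsilon$ of SET-HEDGE is already $O(\Lambda\log(1+1/\eta))$. Otherwise we run the following algorithm.

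> **SLOWSEED.** On the arrival of $e_t$:
> 1. Run GROW$(\varepsilon,\Lambda)$. If $e_t$ is light, then seed $s_t$ with value $\eta g_t$.
> 2. Update $(f_S)$ and round it at rate $\ln(1/\eta)$.
> 3. If $e_t$ is still uncovered, buy its cheapest set.

**Lemma 2.3.** *Under causal noise, $\mathbb E[G]\le\frac2\varepsilon\big(1+\ln\frac3\eta\big)\,c(\mathsf{OPT})$.*

*Proof.* A weight is updated only if it was below $1$ when the element arrived, so all weights stay below $3$. Define
$$\phi(x)=\Big(2-\frac x\eta\Big)^++2\ln\frac3{\max\{x,\eta\}},\qquad \Phi=\sum_{S\in\mathsf{OPT}}c(S)\,\phi(x_S).$$
Then $\Phi$ is nonnegative and never increases.

Condition on $B_1,\dots,B_{t-1}$ and on the adversary's randomness. By causality, this fixes the weights before time $t$. Suppose $e_t$ is light, and let $S=y_t$.

- If $x_S\ge\eta$, the multiplication lowers $\Phi$ by at least $2c(S)\ln(1+\varepsilon g_t/c(S))\ge\varepsilon g_t$.
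- If $x_S<\eta$, then with probability $\varepsilon$ we have $B_t=1$, and $x_S$ rises by at least $\eta g_t/c(S)$. Since $x_S+\eta g_t/c(S)<2\eta$, the first term of $\phi$ then lowers $\Phi$ by at least $g_t$.

Hence $\varepsilon\,\mathbb E[G]\le\phi(0)\,c(\mathsf{OPT})$. ∎

*Proof of the upper bounds in Theorem 2.1.* Step 1 has expected cost at most $2\eta\,\mathbb E[G]$. Step 2 has expected cost $O(\log m\,\ln(1/\eta))\,c(\mathsf{OPT})$. Its purchases are independent of the suggestions, and hence of which elements are light. So Step 3 has expected cost at most $\eta\,\mathbb E[G]$ on light elements and $c(\mathsf{OPT})$ on heavy ones. By Lemma 2.3, the total is $O(\Lambda\log(1/\eta))\,c(\mathsf{OPT})$.

When $n\le m$ we have $\Lambda=\Theta(L)$, where $L=\log m$. This gives the second upper bound if $1/\varepsilon\le n$. If $1/\varepsilon>n$, ignore the suggestions, round $(f_S)$ at rate $\mu=\ln(1+n/L)$, and apply Step 3. The ratio is $O(\mu L)+ne^{-\mu}$, and $ne^{-\mu}\le\mu L$ because $u/(1+u)\le\ln(1+u)$. ∎

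### 2.2 A Matching Lower Bound

We need an instance that forces a large cost before the first correct suggestion is likely to arrive. The following lemma is proved in Appendix A.

**Lemma 2.4.** *For all integers $H,R\ge1$, there is an $(m_0,n_0,k,HR/12)$-hard distribution with $m_0=2^{H+2R}$ and $n_0,k\le H\cdot16^R/2$.*

*Proof of the lower bound in Theorem 2.1.* Let $\nu=\min\{n,1/\varepsilon\}$ and $L=\log m$. If $\nu<16$, the claimed bound is $O(1)$ and there is nothing to prove. Otherwise, set
$$H=\lfloor\min\{L/2,\ \nu/16\}\rfloor\ge1,\qquad R=\lfloor\log_{16}(\nu/H)\rfloor\ge1.$$
Since $\nu\le m$, we have $R\le L/4$, and so $H+2R\le L$. Draw an instance from Lemma 2.4 and seal $P$. The result has at most $m$ sets and at most $\nu\le n$ elements.

Let $y_t$ be any planted set containing $e_t$. Let $z_t$ be the first set containing $e_t$ in a fixed order of the names. Since $\varepsilon n_0\le1/2$, the first $n_0$ coins all fail with probability at least $1/2$, independently of the instance. Given this event, the algorithm is prediction-free on the first $n_0$ elements. Its expected cost is therefore at least $kHR/24$.

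Finally, $H\ge\min\{L,\nu\}/32$, and $R\ge\max\{1,\frac18\log(1+\nu/L)\}$ because $\nu/H\ge1+\nu/L$. In both cases $\nu\le L$ and $\nu>L$, this gives $HR=\Omega(L\log(1+\nu/L))$. ∎

**Remark.** The first bound of Theorem 2.1 is also nearly tight in much of the range $m<n$. Levin [14] proves a prediction-free randomized lower bound of $\Omega\big(\frac{\log n\log m'}{\log\log n+\log\log m'}\big)$ with $m'$ sets, for large $n$ and $\log^2n\le m'\le2^n$. Take $m'=\min\{m,\lfloor1/\varepsilon\rfloor\}$. With only $m'$ sets, causal noise can make $s_t$ uniform among the sets containing $e_t$, which tells the algorithm nothing. So if $m<n$ and $m'\ge\log^2n$, then $\rho_{\rm c}$ lies between $\Omega(\log n\log m'/\log\log n)$ and $O(\log n\log m')$.

## 3 Anticipating Noise

Anticipating noise can attack SET-HEDGE by suggesting a set that covers exactly those future elements whose coins succeed. After buying that set, the algorithm skips all the good suggestions. One might hope to repair this by also listening to the suggestions of covered elements. The next two theorems rule out every repair.

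**Theorem 3.1.** *For all $\varepsilon\in(0,1]$, we have $\rho_{\rm a}(n,\varepsilon)=O(1/\varepsilon+\log^2n)$. For every fixed $\gamma>0$ and all $1/n\le\varepsilon\le1/2-\gamma$, we have $\rho_{\rm a}(n,\varepsilon)=\Theta(1/\varepsilon+\log^2n)$.*

**Theorem 3.2.** *For every fixed integer $r\ge1$ and fixed $\varepsilon<r/(r+1)$, we have $\rho_{\rm a}(n,\varepsilon)=\Omega((\log n)^{1/r})$. In particular, $\rho_{\rm a}(n,\varepsilon)\to\infty$ as $n\to\infty$, for every fixed $\varepsilon<1$.*

### 3.1 SEEDALL: An $O(1/\varepsilon+\log^2n)$-Competitive Algorithm

Let $\Lambda=1+\ln n$. The algorithm seeds every suggestion, so the noise has no control over which suggestions are used.

> **SEEDALL.** On the arrival of $e_t$, run GROW$(1/\Lambda,\Lambda)$. Then seed $s_t$ with value $g_t/n$, whether or not $e_t$ is light. If $e_t$ is still uncovered, buy its cheapest set.

*Proof of the upper bound in Theorem 3.1.* The seeds have total value at most $c(\mathsf{OPT})$. By Lemma 2.2, the expected cost is at most $2\,\mathbb E[G]+2c(\mathsf{OPT})$.

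Fix $S\in\mathsf{OPT}$ and consider the times $t$ with $y_t=S$. Those with $g_t\le c(S)/n$ contribute at most $c(S)$ to $G$. The other times form a list that is fixed before the coins are tossed. Its entries up to and including the first successful coin contribute at most $c(S)/\varepsilon$ in expectation.

After that coin, $x_S\ge1/n^2$. Each later light element of $S$ multiplies $x_S$ by at least $\exp(g_t/(2\Lambda c(S)))$, and $x_S<2$ immediately after any such multiplication. These elements therefore contribute at most $2\Lambda\ln(2n^2)\,c(S)$. Summing over $S\in\mathsf{OPT}$ completes the proof. ∎

### 3.2 Accurate Suggestions That Reveal Nothing

We start with some intuition. Good suggestions will point to the planted sets, and the noise cannot prevent this. It can, however, make $q$ competing explanations look alike. We give each explanation a *decoy* set, and place the elements that speak for the explanation inside its decoy. The decoys of the $q-1$ false explanations belong to $\mathsf{OPT}$, so suggesting them is correct. The decoy of the true explanation is forged: the noise chooses it after seeing the coins. Elements outside all decoys must still be covered, and their suggestions say nothing.

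Reaching accuracy above $1/2$ calls for suggestions that are correct under several explanations at once. The following definition provides them.

**Definition 3.3.** Let $q>r\ge1$. An *$r$-menu of width $q$* for an element $e$ assigns a set $b(J)\ni e$ to each $J\subseteq[q]$ with $|J|\le r$. An index $j\in[q]$ is a *key* for the menu if $b(J)\in P$ whenever $j\in J$. A hard distribution *has $r$-menus* if each element arrives with an $r$-menu that has a key, and the lower bound $\rho k$ holds even for algorithms that see the menus.

**Theorem 3.4 (Reduction).** *Let $r,w\ge1$ be integers, and let $\varepsilon\le\frac w{w+1}\cdot\frac r{r+1}$. If there is an $(m_0,n_0,k,\rho)$-hard distribution with $r$-menus of width $q$, then*
$$\rho_{\rm a}(n,\varepsilon)\ge\frac{\rho-1}4\qquad\text{for all } n\ge3m_0n_0^3\,q\,(1+qw)^{r+1}.$$

*Proof.* We describe a joint distribution of an instance and its suggestions. We then show that it is a legal input, and that it can be simulated without predictions.

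**Items and roles.** Draw the *base data*: elements $e_1,\dots,e_{n_0}$, the planted cover $P$, menus $b_\tau$, and keys $j_\tau$. Put
$$K=n_0q,\qquad W=n_0(1+qw)^{r+1},\qquad T=n_0KW.$$
The new instance has $T$ elements, which we call *items*. They arrive in batches $(\tau,i)\in[n_0]\times[K]$, in lexicographic order, with $W$ items per batch.

We first define $Q=m_0K+n_0q$ abstract sets, called *roles*. There is a *copy* $(S,i)$ for each base set $S$ and each $i\in[K]$. There is a *decoy* $D_{\tau,j}$ for each $\tau\in[n_0]$ and $j\in[q]$. The *planted roles* are the copies with $S\in P$ and the decoys with $j\ne j_\tau$. There are $Kk+n_0(q-1)\le2Kk$ of them.

Each item $t$ in batch $(\tau,i)$ independently draws a *tag* $J_t\subseteq[q]$ with $|J_t|\le r+1$, where $J$ has probability proportional to $w^{|J|}$. The item lies in the copies $(S,i)$ with $e_\tau\in S$, in the decoys $D_{\tau,j}$ with $j\in J_t$, and in no other role. The planted roles thus cover every item. The role suggested with the item is
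$$\hat s_t=\begin{cases}(b_\tau(J_t),\,i)&\text{if }|J_t|\le r,\\ D_{\tau,j}\text{ for a uniformly random }j\in J_t&\text{if }|J_t|=r+1.\end{cases}$$
Tags and suggested roles are generated without reference to $P$ or the keys.

Let $A_t=J_t\setminus\{j_\tau\}$. Given the base data, $A_t$ determines which planted roles contain item $t$.

**Lemma 3.5 (Accuracy).** *One can choose a planted role $\hat y_t$ containing each item $t$ so that, given the base data, the triples $(J_t,\hat s_t,\hat y_t)$ are independent and $\Pr[\hat s_t=\hat y_t\mid A_t,\hat y_t]\ge\varepsilon$.*

*Proof.* Condition on $A_t=A$. If $|A|\le r$, then $J_t=A\cup\{j_\tau\}$ with probability $w/(w+1)$, and $J_t=A$ otherwise.

If $|A|<r$, let $\hat y_t=(b_\tau(A\cup\{j_\tau\}),i)$. This role is planted because $j_\tau$ is a key. It equals $\hat s_t$ with probability at least $w/(w+1)$.

Now let $|A|\ge r$, and let $\mathcal E$ be the event that $\hat s_t=D_{\tau,j}$ for some $j\in A$. Its probability is $\frac w{w+1}\cdot\frac r{r+1}$ if $|A|=r$, and $1$ if $|A|=r+1$. On $\mathcal E$, let $\hat y_t=\hat s_t$. Otherwise, let $\hat y_t=D_{\tau,j}$ for a fresh uniform $j\in A$. In both cases $\hat y_t$ is uniform on the planted roles $\{D_{\tau,j}:j\in A\}$. So conditioning on $\hat y_t$ does not change the probability of $\mathcal E$. ∎

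**The set system.** The contents of the forged decoys $D_{\tau,j_\tau}$ will depend on the coins, but the instance must not. We therefore place the roles inside a set system that contains every possible pattern.

Call a $0/1$ matrix with $T$ columns *balanced* if every vector in $\{0,1\}^T$ with $z$ zeros occurs as a row exactly $Q\,T^z$ times. Such a matrix has $Q(T+1)^T$ rows. Draw a uniformly random balanced matrix $X$, independently of everything so far. Its rows are the unit-cost sets, named by their indices, and its columns are the items.

Go through the roles, planted ones first. Assign each to a uniformly random unused row equal to its incidence vector. This is possible because every vector occurs at least $Q$ times. Call the assignment $h$, and call the unassigned rows *plain*. Seal the rows of the planted roles, so that they form $\mathsf{OPT}$. The total number of elements is at most $T+2Kk\le n$. Set $s_t=h(\hat s_t)$ and $y_t=h(\hat y_t)$. A sealing element has only one possible suggestion.

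**Lemma 3.6 (Legality).** *This experiment is a mixture of inputs with accuracy $\varepsilon$ and anticipating noise.*

*Proof.* Let $Z$ consist of the base data and all the pairs $(A_t,\hat y_t)$. Given $Z$, the events $\{\hat s_t=\hat y_t\}$ are independent, with probabilities $p_t\ge\varepsilon$. If $\hat s_t=\hat y_t$, set $B_t=1$ with probability $\varepsilon/p_t$, using fresh randomness. In all other cases set $B_t=0$. Then the $B_t$ are independent coins of bias $\varepsilon$, jointly independent of $Z$. Give the sealing elements fresh coins.

The incidence vectors of the planted roles are functions of $Z$. So $X$ and the restriction $h_0$ of $h$ to the planted roles are generated from $Z$ and fresh randomness. Hence $(Z,X,h_0)$ is independent of the coins. This triple determines the instance, $\mathsf{OPT}$, and every $y_t$.

The adversary can therefore fix $(Z,X,h_0)$ first, let the coins be tossed, and then draw the suggestions from their conditional distribution. Each $s_t$ contains item $t$, and $s_t=y_t$ whenever $B_t=1$. ∎

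**Lemma 3.7 (Simulation).** *An online algorithm that sees only the base elements and their menus can generate $h$, the columns of $X$, and the suggestions, with the correct joint distribution. It produces the batches $(\tau,\cdot)$ on receiving $(e_\tau,b_\tau)$. Given everything generated before item $t$, each plain row contains item $t$ with probability at most $1/T$.*

*Proof.* Condition on the base data, the tags and the suggested roles. Every balanced matrix admits the same number of valid assignments, so $(X,h)$ is uniform over the valid pairs. By symmetry under row permutations, $h$ is a uniformly random injection, whatever the conditioning. It can therefore be drawn at the outset.

Now condition also on $h$ and on the first $t-1$ columns. Group the rows by their first $t-1$ entries. By balance, each group has some size $N\ge Q(T+1)$, and exactly $N/(T+1)$ of its rows have a $1$ in column $t$. The entries of the role rows are prescribed. Permuting the plain rows within groups preserves the conditional distribution of $X$. So the remaining ones are placed uniformly among the plain rows of each group, independently across groups.

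This rule needs only $h$, the earlier columns, and the list of roles containing item $t$. That list and $\hat s_t$ can be generated from $e_\tau$, $b_\tau$ and fresh randomness. A plain row receives a $1$ with probability at most $\frac{N/(T+1)}{N-Q}\le\frac1T$. ∎

**The cost.** Let $\mathcal A$ be any algorithm for the new instance. For each $i\in[K]$, define an algorithm $\mathcal A_i$ for the base distribution. It simulates $\mathcal A$ using Lemma 3.7, and buys $S$ whenever $\mathcal A$ buys $h(S,i)$. If $e_\tau$ is uncovered after the batches $(\tau,\cdot)$, it makes a *repair* by buying any set containing $e_\tau$. Each $\mathcal A_i$ has expected cost at least $\rho k$. We run all of them on the same simulation.

An item of batch $(\tau,i)$ with an empty tag lies in no decoy. So a repair by $\mathcal A_i$ at time $\tau$ has one of two causes.

1. *The batch has no empty tag.* A tag is empty with probability at least $(1+qw)^{-(r+1)}$, so this has probability at most $e^{-n_0}\le1/n_0$. The expected number of such batches is at most $K$.
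2. *Algorithm $\mathcal A$ covered an item of the batch with a plain row.* By Lemma 3.7, a plain row bought at time $t$ contains, in expectation, at most $1+(T-t)/T\le2$ of the items $t,\dots,T$.

Let $C_{\rm role}$ and $C_{\rm plain}$ count the rows of each kind that $\mathcal A$ buys during the first $T$ steps. Summing over $i$ gives
$$K\rho k\le\mathbb E[C_{\rm role}]+2\,\mathbb E[C_{\rm plain}]+K.$$
So $\mathcal A$ has expected cost at least $Kk(\rho-1)/2$, while $c(\mathsf{OPT})\le2Kk$. By Lemma 3.6, some fixed legal input forces a ratio of at least $(\rho-1)/4$. This proves Theorem 3.4. ∎

### 3.3 Applications of the Reduction

*Proof of the lower bound in Theorem 3.1.* Every hard distribution with $m_0\ge2$ has $1$-menus of width $m_0$. Let $b(\{j\})$ be the $j$th set if that set contains the element. In all other cases, let $b(J)$ be the first set containing the element. This menu is determined by the element, and the index of any planted set containing the element is a key.

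Apply Theorem 3.4 with $r=1$ and $w=\lceil1/\gamma\rceil$ to the distribution of Lemma 2.4 with $H=R$. This gives a ratio of at least $(R^2/12-1)/4$ with $2^{O_\gamma(R)}$ elements. Hence $\rho_{\rm a}=\Omega_\gamma(\log^2n)$. Causal noise is a special case of anticipating noise, so Theorem 2.1 with $m=2^n$ also gives $\rho_{\rm a}=\Omega(1/\varepsilon)$ for $\varepsilon\ge1/n$. ∎

Larger $r$ requires a different base distribution, which we construct in Appendix B.

**Lemma 3.8.** *For all integers $q>r\ge1$, there is an $(m_0,n_0,k,q/(4r))$-hard distribution with $r$-menus of width $q$ and with $m_0,n_0\le2^{O(q^r)}$.*

*Proof of Theorem 3.2.* Choose $w$ so that $\varepsilon\le\frac w{w+1}\cdot\frac r{r+1}$. Lemma 3.8 and Theorem 3.4 give a ratio of at least $(q/(4r)-1)/4$ with $2^{O_{r,w}(q^r)}$ elements. Take $q=\Theta((\log n)^{1/r})$. ∎

## 4 Conclusions

The $2/\varepsilon$ guarantee for set cover can be improved asymptotically once $1/\varepsilon\gg\log(mn)$, and Theorem 2.1 gives the extent of the improvement for $n\le m$. On the other hand, its conditional accuracy hypothesis cannot be replaced by independence of the coins, at any accuracy below $1$.

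Three questions remain. Does Theorem 2.1 hold when the predictor reacts to the algorithm's purchases? For fixed $\varepsilon\in[1/2,1)$, where does $\rho_{\rm a}$ lie between the bound of Theorem 3.2 and $O(\log^2n)$? How much harm can anticipating noise do when there are only polynomially many sets?

## A Missing Proof from Section 2

In both appendices we *announce* some random choices to the algorithm, which can only help it. By averaging, it suffices to consider deterministic algorithms.

The first construction has $H$ levels. Each level forces the algorithm to hold $\Omega(R)$ usable sets per planted set, and then makes half of them useless. The halving follows the familiar binary-tree argument (see [13]).

*Proof of Lemma 2.4.* Draw $a_0,\dots,a_R\in\mathbb F_2^{H+R}$ independently and uniformly. Give each vertex $v\in\{0,1\}^R$ the label $\lambda_v=a_0+\sum_{i=1}^Rv_ia_i$. The set names are the pairs $(v,\lambda)$ with $\lambda\in\mathbb F_2^{H+R}$, and $P=\{(v,\lambda_v)\}_v$. Thus $m_0=2^{H+2R}$ and $k=2^R$.

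For each $j\in[R]$, fix a list $\mathcal X_j$ of $2^RR(R+1)$ functions $\{0,1\}^j\to\{0,1\}$ such that every partial function on at most $R$ points extends to a member of the list. A random list works with positive probability: there are at most $2^{R(R+1)}$ nonempty partial functions of this kind, and each fails to extend with probability at most $e^{-R(R+1)}$.

**The elements.** At the start of level $\ell\in[H]$, the first $\ell-1$ bits of all of $a_0,\dots,a_R$ have been announced. A set $(v,\lambda)$ is *alive* if $\lambda$ and $\lambda_v$ agree on these bits. Let $i\in[R]$ satisfy $i\equiv\ell\pmod R$. For a vector $\lambda$, let $\lambda[j]$ denote its bits $\ell,\dots,\ell+j-1$.

The level has steps $j=1,\dots,R$. Step $j$ begins by announcing bit $\ell+j-1$ of $a_i$. This bit is fresh, because earlier levels announced no bit of $a_i$ beyond position $\ell-1$.

Consider an edge $uv$ of the cube in direction $i$, with $u_i=0$ and $v_i=1$. The *$j$-signature* of $(u,\lambda)$ is $\lambda[j]$, and that of $(v,\lambda)$ is $\lambda[j]+a_i[j]$. For each such edge and each $\chi\in\mathcal X_j$, step $j$ presents one element. It lies in the alive sets at $u$ whose signature has $\chi=0$, and in the alive sets at $v$ whose signature has $\chi=1$. The planted sets at $u$ and $v$ have equal signatures, so one of them contains the element.

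After step $R$, we announce bit $\ell$ of all of $a_0,\dots,a_R$. Each element is determined by the announcements made before it. The number of elements is $n_0=H\cdot4^RR^2(R+1)/2\le H\cdot16^R/2$.

**One edge in one level.** Let $U_j$ and $V_j$ be the sets of $j$-signatures of the alive sets that the algorithm owns at $u$ and at $v$ after step $j$. Here $j=0$ refers to the start of the level. Put $N_j=|U_j|+|V_j|$, which is nondecreasing in $j$, and $I_j=|U_j\cap V_j|$. We claim that
$$\mathbb E[I_j]\le\tfrac12\,\mathbb E[I_{j-1}]+\mathbb E[N_j-N_{j-1}].\tag{1}$$

Condition on the history through step $j-1$. Let $U'$ and $V'$ be the $j$-signatures of the alive sets owned at that time. Each signature in $U_{j-1}$ has one or two extensions in $U'$, and likewise for $V_{j-1}$ and $V'$. The fresh bit only decides whether the last bit of every signature in $V'$ is flipped. So a common signature with $d$ and $d'$ extensions on the two sides has, in expectation,
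$$dd'/2\le\tfrac12+(d-1)+(d'-1)$$
common extensions. It follows that $\mathbb E|U'\cap V'|\le I_{j-1}/2+|U'|+|V'|-N_{j-1}$. Purchases in step $j$ enlarge the intersection by at most $N_j-|U'|-|V'|$. This proves (1).

Summing (1) and using $I_0\le N_0$ gives $\sum_{j=1}^R\mathbb E[I_j]\le2\,\mathbb E[N_R]$.

If $N_R\le R$, then $I_j\ge1$ for every $j\in[R]$. Otherwise some $\chi\in\mathcal X_j$ would equal $1$ on $U_j$ and $0$ on $V_j$, and its element would be uncovered. Hence $R\Pr[N_R\le R]\le2\,\mathbb E[N_R]$. We also have $R\Pr[N_R>R]\le\mathbb E[N_R]$. Adding these gives $\mathbb E[N_R]\ge R/3$.

**All levels.** The $k/2$ edges in direction $i$ are disjoint. So after step $R$ of each level, the algorithm owns at least $kR/6$ alive sets in expectation. Bit $\ell$ of $a_0$ is still uniform at that point, so the closing announcement kills each of these sets with probability $1/2$. A set dies at most once. The expected number of purchases is therefore at least $HkR/12$. ∎

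## B Missing Proof from Section 3

*Proof of Lemma 3.8.* Let $D=\binom qr$, and take a complete binary tree of height $16D$. Give each non-root node $u$ an independent uniform permutation $\pi_u$ of $[q]$. The root has label $1$. A child $u$ of a node $p$ has label $\lambda_u=\pi_u(\lambda_p)$.

The set names are the pairs $(v,A)$, where $v$ is a leaf and $A$ is an $r$-subset of $[q]$. Let $P=\{(v,A):\lambda_v\in A\}$. Thus $m_0=2^{16D}D$ and $k=m_0r/q$.

Define *lines* recursively. At a leaf $v$, let $\mathcal L(v,A)=\{(v,A)\}$. At a node $u$ with children $u_0,u_1$, let
$$\mathcal L(u,A)=\mathcal L(u_0,\pi_{u_0}(A))\cup\mathcal L(u_1,\pi_{u_1}(A)).$$
By induction, the $D$ lines of a node $u$ of height $\ell$ partition the sets below $u$, and each has size $2^\ell$. Also by induction, $\mathcal L(u,A)\subseteq P$ whenever $\lambda_u\in A$.

**The elements.** A *transversal* at $u$ chooses one set from each line of $u$. There is a list of $2^D\cdot D2^\ell$ transversals such that any collection containing at most half of every line is disjoint from some transversal on the list. Indeed, a random transversal avoids such a collection with probability at least $2^{-D}$. So a random list fails with probability at most $2^{D2^\ell}e^{-D2^\ell}<1$. Select such a list from the lines by a fixed rule.

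In round $\ell=1,\dots,16D$, announce the permutations of the nodes of height $\ell-1$. Then, for each node $u$ of height $\ell$ and each transversal on its list, present an element lying exactly in the sets of that transversal. In total, $n_0=16D^2\,2^{17D}$.

In the menu of such an element, $b(J)$ is the member of the transversal in $\mathcal L(u,A_J)$, where $A_J$ is the lexicographically first $r$-subset containing $J$. The label $\lambda_u$ is a key, so in particular $P$ is a cover. Elements and menus are determined by the announcements made before them.

**The cost.** For $u$ of height $\ell$, let $f(u,A)$ be the fraction of $\mathcal L(u,A)$ owned after round $\ell$, with $f=0$ at the leaves. Let $\bar f(u)$ be its mean over $A$, and put
$$V(u)=\sum_A\big(f(u,A)-\bar f(u)\big)^2.$$
Let $F_\ell$ and $V_\ell$ be the expected averages of $\bar f(u)$ and $V(u)$ over the nodes of height $\ell$. Then $F_\ell$ is the expected fraction of all sets owned after round $\ell$, and $F_0=V_0=0$.

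Before the purchases of round $\ell$, the owned fraction of $\mathcal L(u,A)$ is
$$\tfrac12\big(f(u_0,\pi_{u_0}(A))+f(u_1,\pi_{u_1}(A))\big).$$
Given the earlier rounds, $\pi_{u_0}(A)$ and $\pi_{u_1}(A)$ are independent uniform $r$-subsets. So the sum of squared deviations of these fractions has expectation $(V(u_0)+V(u_1))/4$. Purchases only increase the fractions, and the partial derivative of that sum in each fraction is at most $2$. Averaging over $u$ gives
$$V_\ell\le\tfrac12V_{\ell-1}+2D(F_\ell-F_{\ell-1}),\qquad\text{and hence}\qquad\sum_{\ell=1}^{16D}V_\ell\le4D\,F_{16D}.\tag{2}$$

The algorithm hits every listed transversal, so $f(u,A)>1/2$ for some $A$. Thus $V(u)\ge\big((\tfrac12-\bar f(u))^+\big)^2$, and by convexity $V_\ell\ge\big((\tfrac12-F_\ell)^+\big)^2$ for $\ell\ge1$.

If $F_{16D}<1/4$, then $V_\ell>1/16$ for every $\ell\ge1$. The sum in (2) would then exceed $D$, while its upper bound would be less than $D$. So $F_{16D}\ge1/4$, and the expected cost is at least $m_0/4=\frac q{4r}\,k$. ∎
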